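# An elementary error analysis for coefficient regularization regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the learning rate stated by Nie and Wang for least squares regression with an $\ell^p$ coefficient penalty, $1\le p\le 2$. The capacity condition is used at a single scale, and the resulting discretization error is absorbed by the penalty. The only concentration tools needed are Markov's inequality and Hoeffding's lemma. The proof also reduces the confidence factor from $\log^3(10/\delta)$ to $\log(4/\delta)$ and allows every capacity exponent $s>0$.

**Keywords:** Least squares regression; Coefficient regularization; Error decomposition; Empirical covering number

## 1. Introduction

In a regression problem one predicts a real output from an input in a compact metric space $X$. The data $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ are independent draws from an unknown distribution $\rho$ on $X\times\mathbb R$, with marginal $\rho_X$ on $X$. The target is the regression function $f_\rho(x)=\mathbb E(y\mid x)$, and errors are measured in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$. The empirical risk of a function $f$ is

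$$\mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$

Let $K$ be a nonzero Mercer kernel on $X$, that is, a continuous, symmetric and positive semi-definite kernel. Write $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$. The reproducing kernel Hilbert space $\mathcal H_K$ is separable, and its norm satisfies $\|K_x\|_K\le\kappa$ and $\|f\|_\infty\le\kappa\|f\|_K$. For $1\le p\le2$ and $\lambda>0$ we study the algorithm

$$f_{\mathbf z,\lambda}\in\arg\min_{f=\sum_{i=1}^m c_iK_{x_i}}\big\{\mathcal E_{\mathbf z}(f)+\lambda\Omega(f)\big\},\qquad \Omega(f)=m^{p-1}\sum_{i=1}^m|c_i|^p. \tag{1}$$

The minimum is over $c\in\mathbb R^m$, and $\Omega(f)$ always refers to the coefficients with which $f$ is written. Our bounds hold simultaneously for all minimizers.

Sample dependent hypothesis spaces of this kind were analyzed by Wu and Zhou [20]. Learning rates are given in [13] for $p=1$, in [12] for $p=2$, in [1,8] for $1\le p\le 2$, and in [14] for exponents at most one. A simplified analysis for the support vector regression loss appears in [16].

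Our subject is the main theorem of Nie and Wang [10]. Their argument avoids the iteration used in [12,13]. It relies on a Bernstein inequality in Hilbert space and on a uniform concentration inequality from [18], which in turn rests on chaining and Talagrand-type concentration. It ends with an optimization of parameters in three cases. We prove the theorem without these ingredients. The main observation is that the stated $\lambda$ is large enough for the penalty to pay for the error of replacing $f_{\mathbf z,\lambda}$ by a multiple of a point in one finite net.

## 2. Main result

We suppose that, for some $M>0$,

$$|y|\le M\quad\text{almost surely}, \tag{2}$$

and take $|f_\rho|\le M$ everywhere. The projection of a function $f$ is $\pi(f)=\max\{-M,\min\{f,M\}\}$.

Regularity is expressed through the integral operator

$$L_Kg=\int_X g(x)K_x\,d\rho_X(x),\qquad g\in L^2_{\rho_X}.$$

The integral converges in $\mathcal H_K$, and $\|L_Kg\|_\infty\le\kappa^2\|g\|_\rho$. On $L^2_{\rho_X}$ this operator is compact and positive. If $\mu_i$ are its positive eigenvalues and $\phi_i$ are corresponding orthonormal eigenfunctions, then $L_K^rg=\sum_i\mu_i^r\langle g,\phi_i\rangle_\rho\,\phi_i$ for $r>0$.

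**Definition 1.** Give $\mathbb R^n$ the metric $d_2(\mathbf a,\mathbf b)=(\frac1n\sum_i|a_i-b_i|^2)^{1/2}$. Let $\mathcal N(\varepsilon)$ be the supremum, over $n\in\mathbb N$ and $t_1,\dots,t_n\in X$, of the least number of balls of radius $\varepsilon$ that cover

$$\{(f(t_1),\dots,f(t_n)):\|f\|_K\le1\}.$$

The capacity condition with exponent $s$ requires a constant $c_s>0$ such that

$$\log\mathcal N(\varepsilon)\le c_s\varepsilon^{-s}\qquad\text{for all }\varepsilon>0. \tag{3}$$

**Theorem 1.** *Let $1\le p\le2$. Suppose that (2) holds, that (3) holds for some $s>0$, and that $f_\rho\in L_K^r(L^2_{\rho_X})$ for some $r>0$. Put*

$$\alpha=\begin{cases}\dfrac{2pr-p^2r+p^2}{2pr+2sr+sp},&r<1,\\[3mm] \dfrac{2p}{2p+2s+sp},&r\ge1,\end{cases}\qquad
\eta=\begin{cases}\min\Big\{r,\dfrac{2pr}{2pr+2sr+sp}\Big\},&r<1,\\[3mm] \dfrac{2p}{2p+2s+sp},&r\ge1,\end{cases}$$

*and take $\lambda=m^{-\alpha}$ in (1). Then for every $m\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,*

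$$\|\pi(f_{\mathbf z,\lambda})-f_\rho\|_\rho^2\le C\,m^{-\eta}\log\frac4\delta, \tag{4}$$

*where $C$ depends on neither $m$ nor $\delta$.*

**Remark 1.** Theorem 1 of [10] is this statement for $0<s<2$, with the same $\alpha$ and $\eta$ and with the larger factor $\log^3(10/\delta)$. Remark 2 of that paper asks how to reduce the power of the logarithm. By (4), the first power suffices.

**Remark 2.** The proofs of Lemmas 5, 6 and 8 in [10] use bounds of the form $\|\varphi(L_K)f_\rho\|_\infty\le\sup_i|\varphi(\mu_i)|\,\|f_\rho\|_\infty$. The spectral theorem gives such bounds in $L^2_{\rho_X}$, but not in general in the supremum norm. Below, spectral estimates are used only in $L^2_{\rho_X}$.

## 3. Error decomposition

Define the sample error of $f\in\mathcal H_K$ and the empirical regularization error by

$$\begin{aligned}
S(f)&=\|\pi(f)-f_\rho\|_\rho^2-2\big(\mathcal E_{\mathbf z}(\pi(f))-\mathcal E_{\mathbf z}(f_\rho)\big),\\
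D_{\mathbf z}(\lambda)&=\min_{f=\sum_i c_iK_{x_i}}\big\{\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho)+\lambda\Omega(f)\big\}.
\end{aligned}$$

By (2), projection does not increase the empirical risk. Hence

$$\|\pi(f_{\mathbf z,\lambda})-f_\rho\|_\rho^2\le\big[S(f_{\mathbf z,\lambda})-2\lambda\Omega(f_{\mathbf z,\lambda})\big]+2D_{\mathbf z}(\lambda). \tag{5}$$

The negative penalty term, which is discarded in [10], will cancel our discretization error. Keeping the penalty is familiar from oracle inequalities for norm regularization; see [15] and, more recently, [11].

We use two elementary facts. The first is Markov's inequality, mostly in this form: if $\mathbb Ee^V\le A$, then $V\le\log A+t$ with probability at least $1-e^{-t}$.

The second is Hoeffding's lemma [3]: a centered random variable $\xi$ with values in an interval of length $2b$ satisfies $\mathbb Ee^{v\xi}\le e^{b^2v^2/2}$ for all real $v$. For a random sign this says $\cosh v\le e^{v^2/2}$. For the noise variables $\xi_i=y_i-f_\rho(x_i)$, which are independent given the inputs, it says

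$$\mathbb E(e^{v\xi_i}\mid x_1,\dots,x_m)\le e^{M^2v^2/2}. \tag{6}$$

## 4. Regularization error

We bound $D_{\mathbf z}(\lambda)$ by testing it on one function, a stepping stone in the sense of [19]. As in [10,17], this function is an empirical version of $L_Kg$ for a suitable $g$. The usual spectral cut-off supplies $g$.

**Lemma 1.** *Let $f_\rho=L_K^rg_\rho$ with $0<r\le1$ and $g_\rho\in L^2_{\rho_X}$. For each $\tau>0$ there is $g\in L^2_{\rho_X}$ with*

$$\|g\|_\rho\le\tau^{r-1}\|g_\rho\|_\rho,\qquad\|L_Kg-f_\rho\|_\rho\le\tau^r\|g_\rho\|_\rho .$$

**Proof.** Take $g=\sum_{\mu_i\ge\tau}\mu_i^{r-1}\langle g_\rho,\phi_i\rangle_\rho\,\phi_i$. Then $f_\rho-L_Kg=\sum_{\mu_i<\tau}\mu_i^r\langle g_\rho,\phi_i\rangle_\rho\,\phi_i$, and Bessel's inequality gives both bounds. □

To work with second moments of $g$ alone, we use the standard device of raising confidence by independent repetition. We build a candidate from each of $k$ blocks of the sample and keep the best.

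**Proposition 1.** *Assume (2). Let $g\in L^2_{\rho_X}$ and $k\in\{1,\dots,m\}$. With probability at least $1-3e^{-k}$,*

$$D_{\mathbf z}(\lambda)\le8\|L_Kg-f_\rho\|_\rho^2+6k\lambda\|g\|_\rho^p+\frac km\big(32\kappa^4\|g\|_\rho^2+10M^2\big).$$

**Proof.** Fix $k$ disjoint blocks $I\subset\{1,\dots,m\}$, each of size $n=\lfloor m/k\rfloor\ge m/(2k)$. Set

$$f_I=\frac1n\sum_{i\in I}g(x_i)K_{x_i},\qquad Q_I=4\kappa^2\|f_I-L_Kg\|_K^2+\lambda\Omega(f_I).$$

The vectors $g(x_i)K_{x_i}$ are independent with mean $L_Kg$, and $1\le p\le2$. Therefore

$$\mathbb E\|f_I-L_Kg\|_K^2\le\frac{\kappa^2\|g\|_\rho^2}{n},\qquad
\mathbb E\,\Omega(f_I)=\Big(\frac mn\Big)^{p-1}\int_X|g|^p\,d\rho_X\le2k\|g\|_\rho^p .$$

The $Q_I$ are independent, and each exceeds three times its mean with probability at most $1/3$. Let $J$ be the first block that minimizes $Q_I$. With probability at least $1-e^{-k}$,

$$Q_J\le6k\Big(\frac{4\kappa^4\|g\|_\rho^2}{m}+\lambda\|g\|_\rho^p\Big). \tag{7}$$

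The numbers $u_i=f_J(x_i)-f_\rho(x_i)$ depend only on the inputs. By (6), the variable $\exp\big(-\sum_i(2\xi_iu_i+u_i^2)/(2M^2)\big)$ has mean at most one. So, with probability at least $1-e^{-k}$,

$$\mathcal E_{\mathbf z}(f_J)-\mathcal E_{\mathbf z}(f_\rho)=\frac1m\sum_{i=1}^m(u_i^2-2\xi_iu_i)\le\frac2m\sum_{i=1}^mu_i^2+\frac{2M^2k}m. \tag{8}$$

The fixed function $w=(L_Kg-f_\rho)^2$ is bounded by $B=2\kappa^4\|g\|_\rho^2+2M^2$. Since $e^v\le1+2v$ on $[0,1]$, we have $\mathbb Ee^{w(x_i)/B}\le e^{2\mathbb Ew/B}$. So, with probability at least $1-e^{-k}$,

$$\frac1m\sum_{i=1}^mw(x_i)\le2\|L_Kg-f_\rho\|_\rho^2+\frac{Bk}m. \tag{9}$$

Finally, $u_i^2\le2\kappa^2\|f_J-L_Kg\|_K^2+2w(x_i)$. Testing $D_{\mathbf z}(\lambda)$ on $f_J$ and using (8) gives

$$D_{\mathbf z}(\lambda)\le Q_J+\frac4m\sum_{i=1}^mw(x_i)+\frac{2M^2k}m .$$

Inserting (7) and (9) finishes the proof. □

## 5. Sample error

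This section adapts known ideas. Bounds for the square loss from a second sample and a single net go back to Lee, Bartlett and Williamson [6]; see also [2, Chapter 11]. Offsetting fluctuations by a negative quadratic term is the theme of [7]. Letting a penalty dominate both the distortion and the complexity of a countable cover is the method of Barron and his coauthors [4,5], which is the closest precedent for our argument. A weighted union over balls of growing radius is also used in [9]. We prove everything that we need.

Generate the sample as follows. First draw $2m$ independent points from $\rho_X$, arranged in $m$ pairs. In the $i$th pair, let an independent fair coin decide which point is $x_i$ and which is $x_i'$. Then draw the outputs $y_i$ independently from $\rho(\cdot\mid x_i)$. In this way $\mathbf z$ has the required law, and $x_1',\dots,x_m'$ is a sample from $\rho_X$ independent of $\mathbf z$.

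Write $\mathbb E_*$ for expectation over the coins and outputs, with the $2m$ points fixed. For $f\in\mathcal H_K$ put $u=\pi(f)-f_\rho$ and

$$W(f)=\frac1{16M^2}\sum_{i=1}^m\big(u(x_i')^2-2u(x_i)^2+4\xi_iu(x_i)\big).$$

Then

$$\mathbb E(W(f)\mid\mathbf z)=\frac m{16M^2}S(f). \tag{10}$$

**Lemma 2.** *Assume (2) and fix the $2m$ points. Let $d(f,h)$ be the $d_2$ distance between the vectors of values of $f$ and $h$ at these points. For all $f,h\in\mathcal H_K$,*

$$\mathbb E_*e^{W(f)}\le1,\qquad|W(f)-W(h)|\le\frac mM\,d(f,h).$$

**Proof.** The terms of $W(f)$ are independent under $\mathbb E_*$, so for the first bound it suffices to treat one pair. Let $a,a'\in[0,\frac14]$ be the values of $u^2/(16M^2)$ at its two points. Integrate the output using (6) with $v=u(x_i)/(4M^2)$, and then average over the coin. The factor contributed by the pair is at most

$$\begin{aligned}
\tfrac12\big(e^{a'-3a/2}+e^{a-3a'/2}\big)&=e^{-(a+a')/4}\cosh\big(\tfrac54(a-a')\big)\\
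&\le\exp\big(-\tfrac14(a+a')+\tfrac{25}{32}(a-a')^2\big)\le1,
\end{aligned}$$

because $(a-a')^2\le\frac14(a+a')$.

For the second bound, write the $i$th summand of $16M^2W(f)$ as

$$\big(\pi(f)(x_i')-f_\rho(x_i')\big)^2-2\big(\pi(f)(x_i)-y_i\big)^2+2\xi_i^2 .$$

For $|y|\le M$ the map $v\mapsto(\pi(v)-y)^2$ is $4M$-Lipschitz. By the Cauchy–Schwarz inequality,

$$16M^2|W(f)-W(h)|\le8M\sum_{i=1}^m\big(|f-h|(x_i)+|f-h|(x_i')\big)\le16Mm\,d(f,h).\qquad\square$$

**Proposition 2.** *Assume (2) and (3), and let $\varepsilon,t>0$. With probability at least $1-e^{-t}$, every $f\in\mathcal H_K$ satisfies*

$$S(f)\le48M\varepsilon\|f\|_K+\frac{16M^2}m\big(\log\mathcal N(\varepsilon)+t+3\big).$$

**Proof.** Fix the $2m$ points. In each ball of a minimal $\varepsilon$-cover from Definition 1, choose the vector of values of a function of norm at most one. This gives $h_1,\dots,h_N$, with $N\le\mathcal N(\varepsilon)$, which form a $2\varepsilon$-net of the unit ball of $\mathcal H_K$ for $d$. The net does not depend on the coins or the outputs.

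Put $b=m\varepsilon/M$. Given $f\in\mathcal H_K$, let $j=\lfloor b\|f\|_K\rfloor+1$. Then $bf/j$ lies in the unit ball, so for some $l$,

$$d(f,jh_l/b)\le2\varepsilon j/b=2jM/m.$$

Lemma 2 gives $W(f)\le W(jh_l/b)+2j$. Since $j\le b\|f\|_K+1$, it follows that

$$W(f)-3b\|f\|_K-3\le W(jh_l/b)-j .$$

Bounding a supremum by a sum and using Lemma 2 again, we obtain

$$\mathbb E_*\sup_{f\in\mathcal H_K}e^{W(f)-3b\|f\|_K-3}\le\sum_{l=1}^N\sum_{j=1}^\infty e^{-j}\,\mathbb E_*e^{W(jh_l/b)}\le\mathcal N(\varepsilon).$$

The supremum is measurable, since by continuity it may be taken over a countable dense subset of $\mathcal H_K$. Now average over the $2m$ points. By (10) and Jensen's inequality conditional on $\mathbf z$,

$$\mathbb E\exp\Big(\sup_{f\in\mathcal H_K}\Big\{\frac{mS(f)}{16M^2}-3b\|f\|_K-3\Big\}\Big)\le\mathcal N(\varepsilon).$$

Markov's inequality gives the assertion. □

## 6. Total error

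**Proof of Theorem 1.** For $r>1$ the range of $L_K^r$ lies in the range of $L_K$. Also, the two formulas for $\alpha$ agree at $r=1$, as do those for $\eta$. We may therefore assume $f_\rho=L_K^rg_\rho$ with $0<r\le1$. Set

$$\beta=\frac1{2r+s+2sr/p},\qquad\gamma=m^{-\beta},\qquad\tau=\max\{\gamma,m^{-1/2}\}.$$

Since $p\le2$, we have $\beta(2r+s+sr)\le1$. Hence

$$\lambda=\gamma^{2r+p(1-r)},\qquad\frac{\gamma^{-s(1+r)}}m\le\gamma^{2r},\qquad\frac1m\le\tau^2\le\tau^{2r}=m^{-\eta}. \tag{11}$$

Let $k=\lceil\log(4/\delta)\rceil\le2\log(4/\delta)$. If $k>m$, the left side of (4) is at most $4M^2\le4M^2k\,m^{-\eta}$, so (4) holds for any $C\ge 8M^2$. Assume from now on that $k\le m$.

*Regularization error.* Take $g$ from Lemma 1. By (11) and $\gamma\le\tau$,

$$\lambda\|g\|_\rho^p\le\tau^{2r}\|g_\rho\|_\rho^p,\qquad\frac{\|g\|_\rho^2}m\le\tau^{2r}\|g_\rho\|_\rho^2 .$$

Proposition 1 shows that, with probability at least $1-3e^{-k}$,

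$$D_{\mathbf z}(\lambda)\le C_1k\,m^{-\eta},\qquad C_1=(8+32\kappa^4)\|g_\rho\|_\rho^2+6\|g_\rho\|_\rho^p+10M^2. \tag{12}$$

*Sample error.* For $f=\sum_ic_iK_{x_i}$, Hölder's inequality gives $\|f\|_K\le\kappa\sum_i|c_i|\le\kappa\,\Omega(f)^{1/p}$. Choose $\varepsilon=\gamma^{1+r}/(24M\kappa)$. Since $v\le1+v^p$ for $v\ge0$,

$$48M\varepsilon\|f\|_K\le2\gamma^{2r}\cdot\gamma^{1-r}\Omega(f)^{1/p}\le2\gamma^{2r}+2\lambda\Omega(f).$$

Apply Proposition 2 with this $\varepsilon$ and $t=k$. By (3) and (11), with probability at least $1-e^{-k}$,

$$S(f_{\mathbf z,\lambda})-2\lambda\Omega(f_{\mathbf z,\lambda})\le2\gamma^{2r}+\frac{16M^2}m\big(c_s(24M\kappa)^s\gamma^{-s(1+r)}+k+3\big)\le C_2k\,m^{-\eta}, \tag{13}$$

where $C_2=2+16M^2\big(c_s(24M\kappa)^s+4\big)$.

Both (12) and (13) hold with probability at least $1-4e^{-k}\ge1-\delta$. Substituting them into (5) proves (4) with $C=4C_1+2C_2$. □

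**Remark 3.** Let $0<r\le1$. The same proof works for any $0<\beta\le1/(2r+s+sr)$, with $\lambda=m^{-\beta(2r+p(1-r))}$ and $\eta=\min\{r,2r\beta\}$. The largest such $\beta$ gives

$$\eta=\min\Big\{r,\frac{2r}{2r+s+sr}\Big\}.$$

Thus the rate that Theorem 1 gives for $p=2$ is available for every $p\in[1,2]$ after changing $\lambda$. For example, when $p=r=1$ the exponent rises from $2/(2+3s)$ to $1/(1+s)$. We do not claim that these exponents are optimal.
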